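\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\Pmax}{\overline{P}}

\title{Bayesian Semantics for Attackers with Wrong Priors:\\ The Distance to Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how close a mechanism must be to pure differential privacy if its posterior-to-posterior guarantee is to hold against attackers whose priors are wrong. We require the ratio of posteriors to be at most $e^\eps$, except with probability $\delta$, for every prior, every true dataset, and every post-processing. Any such mechanism on $n$ records, with $\eps\le1$, is close in total variation to an $\eps'$-differentially private one with $e^{\eps'}-1=O\big((e^\eps-1)\max\{1,n/\log(1/\delta)\}\big)$, regardless of the sizes of its input and output spaces. For $\delta\le1/n$ and $\eps\ge64/n$ we prove a matching lower bound. We also show that the leading constant is $1$ when the right side is large and $\delta$ is negligible.
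\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \cite{dmns} has a Bayesian interpretation: an attacker reaches nearly the same conclusions about a person whether or not that person's record was used \cite{ks}. For pure DP this is true of every prior, however badly it describes the data. For the common relaxations it is not. In their study of the 2020 Census, Kifer et al.\ \cite{kifer} point this out, call the failure a \emph{perceived} privacy breach, and prove their guarantees for R\'enyi, zero-concentrated, and $f$-DP under the assumption that the prior is correct.

An agency has no control over what attackers believe. It is therefore natural to ask whether pure DP is the only way to do without that assumption, once a small failure probability is allowed. Failure probabilities can grow under post-processing, so we borrow the device that Kifer et al.\ use to define probabilistically-bounded differential privacy (pbdp), and require the guarantee after every post-processing. We call the result $(\eps,\delta)$-\emph{wrong-prior privacy} (WPP) and study it from three viewpoints.

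\begin{itemize}
\item \emph{Characterization.} WPP holds exactly when the pure DP inequality holds for every (possibly randomized) event that has probability above $\delta$ on some dataset. If the guarantee must also survive composition with every pure DP release, then the mechanism is pure DP.

\item \emph{Distance to pure DP.} Our main result identifies the smallest $\eps^*$ such that every $(\eps,\delta)$-WPP mechanism on $n$ records is close in total variation to an $\eps^*$-DP mechanism. For $64/n\le\eps\le1$ and small $\delta\le1/n$,
\begin{equation}\label{eq:main}
e^{\eps^*}-1=\Theta(x),\qquad x=(e^\eps-1)\max\Big\{1,\frac{n}{\log(1/\delta)}\Big\}.
\end{equation}
Moreover, $\eps^*=\log(1+x)+o(1)$ when $x\to\infty$ and $\delta$ is negligible in $n$. Thus WPP is strictly weaker than pure DP, but the gap does not grow with the dimension of the data or of the output.

\item \emph{Weaker guarantees.} If the attacker is certain about all other records and does not post-process, the answer is $\eps^*=\Theta(x)$, which can be exponentially larger. The same answer holds for approximate DP with $\delta\le n^{-2}e^{-2\eps n}$.
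\end{itemize}

To our knowledge, earlier work on wrong priors with a failure probability shows only that the common relaxations do not protect against them \cite{ks,kifer}. The general conversions to pure DP that we know of in the central model depend on the size of the output space \cite{lin}.

Section \ref{sec:informal} illustrates the problem with the Census noise mechanism, and Section \ref{sec:notation} fixes notation. Sections \ref{sec:wpp}, \ref{sec:dist}, and \ref{sec:weak} take up the three viewpoints in turn. Related work and conclusions are in Sections \ref{sec:related} and \ref{sec:conc}, and the proofs are in the appendix.

\section{Informal Introduction to Wrong Priors}\label{sec:informal}

Suppose an attacker wants to know whether a target person's record is $r$ or $r'$, and feels sure about everyone else's. If he is mistaken about the others, the output will differ from what he expects. The only explanation his prior allows is the target's record, so he attributes the whole discrepancy to her. The following version of an example from \cite{ks,kifer}, credited there to Dwork and McSherry, shows the size of the effect.

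\begin{example}[Census noisy measurements]\label{ex:census}
Let the output be a vector of counts plus independent discrete Gaussian noise $Z_j$ with scales $\sigma_j$. Suppose that changing a record from $r'$ to $r$ changes the counts by a vector $\Delta$, and put $\rho=\sum_j\Delta_j^2/(2\sigma_j^2)$. The target has record $r$, and so do $k$ people whom the attacker believes to have $r'$. His log-likelihood ratio for $r$ against $r'$ is
\[
\sum_j\frac{((k+1)\Delta_j+Z_j)^2-(k\Delta_j+Z_j)^2}{2\sigma_j^2}=(2k+1)\rho+\sum_j\frac{\Delta_jZ_j}{\sigma_j^2}.
\]
The last sum is symmetric about $0$, so each misjudged record adds $2\rho$ to the median. For a pair of records that exhausts the person-level budget $\rho=2.56$ of the 2020 redistricting data \cite{kifer}, this is $5.12$ per record (ignoring invariants).
\end{example}

The attacker here sees an output that is typical for the true dataset but extremely rare for the two datasets he has in mind. The usual relaxations allow a large privacy loss on such outputs. A definition that handles wrong priors can only give up on events that are rare for \emph{all} datasets.

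\section{Notation}\label{sec:notation}

Records come from a finite set $\mathcal R$ with at least two elements. A dataset is $D\in\mathcal R^n$, and $D[i]$ is the record of person $i\in[n]$. We write $d(D,D')$ for Hamming distance, and call datasets at distance $1$ neighbors.

A mechanism $M$ has output distribution $P_D$ on input $D$, with density $p_D$ with respect to a common measure. The output space is arbitrary. A \emph{test} is a measurable function $\phi$ from outputs to $[0,1]$. We put
\[
P_D(\phi)=\int\phi\,p_D,\qquad \Pmax(\phi)=\max_D P_D(\phi).
\]
The mechanism is $(\eps,\delta)$-DP if $P_{D_1}(\phi)\le e^\eps P_{D_2}(\phi)+\delta$ for all tests and all neighbors, and $\eps$-DP if this holds with $\delta=0$. We often use the identity $\sup_\phi\,[P_D(\phi)-cP_{D'}(\phi)]=\int(p_D-cp_{D'})_+$.

Two mechanisms are \emph{$\beta$-close} if, on every dataset, their output distributions are within total variation distance $\beta$. Logarithms are natural unless a base is shown. We reserve $x$ for the quantity in \eqref{eq:main} and put
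\[
L=\log(1/\delta),\qquad y=\eps\max\{1,n/L\}.
\]
For $\eps\le1$ we have $y\le x\le 2y$.

\section{Wrong-Prior Privacy}\label{sec:wpp}

We use the posterior-to-posterior comparison of \cite{kifer}. Fix a prior $\pi$ on datasets, a target person, and a record $r$. Write $D^-$ for the records of everyone but the target. In the counterfactual world, the target's record is replaced by a draw from $\pi(\cdot\mid D^-)$ before the mechanism is run. The ratio of the actual to the counterfactual posterior probability of $r$, given the output $\omega$, is $N(\omega)/N'(\omega)$, where
\[
N=\sum_{D^-}\pi(D^-,r)\,p_{(D^-,r)},\qquad
N'=\sum_{D^-}\pi(D^-,r)\sum_{r'}\pi(r'\mid D^-)\,p_{(D^-,r')}.
\]
We call $\omega$ a \emph{perceived breach} if $N(\omega)>e^\eps N'(\omega)$.

\begin{definition}[Wrong-prior privacy]\label{def:wpp}
Let $\eps>0$ and $\delta\ge0$. A mechanism $M$ is $(\eps,\delta)$-WPP if the following holds for every randomized post-processing $A$, prior, target, record $r$, and true dataset $D^*$: with probability at least $1-\delta$, the output $A(M(D^*))$ is not a perceived breach for the mechanism $A\circ M$.
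\end{definition}

The true dataset need not be in the support of the prior. The priors can be eliminated from the definition altogether.

\begin{definition}[Wrong-prior privacy, version 2]\label{def:wpp2}
Call a test $\phi$ \emph{plausible} if $\Pmax(\phi)>\delta$. A mechanism is $(\eps,\delta)$-WPP if $P_{D_1}(\phi)\le e^\eps P_{D_2}(\phi)$ for every plausible test $\phi$ and all neighbors $D_1,D_2$.
\end{definition}

\begin{theorem}\label{thm:equiv}
A mechanism satisfies Definition \ref{def:wpp} if and only if it satisfies Definition \ref{def:wpp2}.
\end{theorem}

For comparison, pbdp requires the same inequality only when $P_{D_1}(\phi)>\delta$ \cite{kifer}. Hence pure DP implies WPP, and WPP implies pbdp.

\begin{remark}\label{rem:packing}
Plausibility does not depend on the pair of neighbors, so the inequality can be chained along a path with no accumulated error. Suppose $E_1,\dots,E_m$ are disjoint events with $P_{D_j}(E_j)\ge\alpha>\delta$ and $d(D_0,D_j)\le k$. Then $P_{D_0}(E_j)\ge\alpha e^{-k\eps}$, and so $m\le e^{k\eps}/\alpha$. This is the packing bound of pure DP \cite{ht}, with the same constants.
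\end{remark}

WPP is post-processing invariant by construction. Asking for composition as well leads back to pure DP.

\begin{theorem}\label{thm:comp}
Let $(M,M')$ denote the joint release of two independently run mechanisms, and let $\lambda\ge0$.
\begin{enumerate}
\item[(a)] Let $\delta<1/4$. If $(M,M')$ is $(\eps+\lambda,\delta)$-WPP for every $\lambda$-DP mechanism $M'$, then $M$ is $(\eps,4\delta e^{\eps-(n-1)\lambda})$-DP. If $n\ge2$ and this holds for every $\lambda$, then $M$ is $\eps$-DP.
\item[(b)] If $M$ is $(\eps,\delta_1)$-DP and $M'$ is $\lambda$-DP, then $(M,M')$ is $(\eps+\lambda+\kappa,\ (n+1/\kappa)e^{n(\eps+\lambda)}\delta_1)$-WPP for every $\kappa>0$.
\end{enumerate}
\end{theorem}

Thus WPP is not a privacy accounting framework. It should be read as a semantic property of everything that is published about a dataset, and this is how we study it next.

\section{The Distance to Pure Differential Privacy}\label{sec:dist}

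Let $\eps^*=\eps^*(n,\eps,\delta,\beta)$ be the infimum of the $\eps'$ such that every $(\eps,\delta)$-WPP mechanism on $n$ records, with any record set and output space, is $\beta$-close to an $\eps'$-DP mechanism.

For approximate DP at ordinary parameter values, the analogous quantity is infinite. A value on which all $n$ records agree can be released under approximate DP however large $\mathcal R$ is \cite{dl,vadhan}, while packing forces $\eps'\ge\log(|\mathcal R|/4)/n$.

\begin{theorem}\label{thm:main}
Let $64/n\le\eps\le1$, $0<\delta\le\min\{1/n,2^{-12}\}$, and $4\delta^{1/4}\le\beta\le1/2$.
\begin{enumerate}
\item[(a)] There are universal constants $c,C>0$ such that $cx\le e^{\eps^*}-1\le Cx$.
\item[(b)] Along any sequence of such parameters with $x\to\infty$, $\log n=o(L)$, and $\log(1/\beta)=o(L)$,
\[
\eps^*=\log\Big(1+\frac{(e^\eps-1)\,n}{\log(1/\delta)}\Big)+o(1).
\]
\end{enumerate}
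\end{theorem}

The formula in (b) has a familiar form. Running an $\eps'$-DP mechanism on a random fraction $q$ of the records gives the parameter $\log(1+q(e^{\eps'}-1))$ \cite{bbg}. In the worst case, then, the saving from accepting WPP in place of pure DP equals the saving from sampling $\log(1/\delta)$ of the $n$ records.

\begin{example}
Let $\delta=n^{-2}$. If $\eps=1$, then $\eps^*=\log n-\log\log n+O(1)$. If $\eps=\Theta((\log n)/n)$, then $\eps^*=\Theta(1)$, which exceeds $\eps$ by a factor of order $n/\log n$. For the 2020 population $n=331{,}449{,}281$ with $\eps=1$, $\delta=10^{-10}$, and $\beta=0.02$, Theorem \ref{thm:upper}(a) and inequality \eqref{eq:explicit} with $K=4$ give $7<\eps^*<21$.
\end{example}

\subsection{Converting to pure differential privacy}

\begin{theorem}\label{thm:upper}
Let $M$ be $(\eps,\delta)$-WPP with $0<\eps\le1$ and $0<\delta\le2^{-12}$.
\begin{enumerate}
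\item[(a)] $M$ is $4\delta^{1/4}$-close to a $12y$-DP mechanism. If $y>1$, it is also $4\delta^{1/4}$-close to a $\log(49y)$-DP mechanism.
\item[(b)] If $x\ge e^4$, $0<\gamma<1$, and $\xi=7n\delta^{\gamma/2}\le1/2$, then $M$ is $\xi$-close to a $\big(\log\frac{x}{1-\gamma}+3\xi\big)$-DP mechanism.
\end{enumerate}
\end{theorem}

The proof rests on a trade-off that WPP forces. For each WPP mechanism that is not already pure, there is a number $H$ with two properties. Up to mass $\delta$, every output density is at most $H$ times one reference density. At the same time, the additive error in the DP inequality is only about $\delta/H$. We have no control over $H$, but it cancels.

After truncating the densities, only datasets at distance below roughly $(\log H)/\eps'$ can violate $\eps'$-DP. We compare two such datasets through a third, obtained by erasing a set of records that contains all their differences. If $e^{\eps'}$ is a little larger than $x$, a suitable family of erased sets has weighted size well below $H/\delta$. Each unit of weight costs an error of about $\delta/H$.

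\subsection{A problem that separates the two definitions}

\begin{definition}[Committee problem]
Fix integers $1\le s\le n$ and $Q\ge2$. A \emph{committee} is a set of $s$ people. A record is a table with one entry in $[Q]$ for each committee, and $D[i,S]$ is person $i$'s entry for committee $S$. A dataset is \emph{consistent} if, for each $S$, all members of $S$ have the same entry for $S$, called its \emph{secret}. On a consistent dataset, a \emph{correct answer} is any pair $(S,z)$ such that $z$ is the secret of $S$.
\end{definition}

Our mechanism picks a committee at random and reports an entry held by one of its members, with a weight that decays as the dataset moves away from consistency. Changing one record matters only if all the other members fall in a small set of people that is determined before the committee is chosen. For a given pair of neighbors this is very unlikely, which is enough for WPP. Pure DP must also cover the neighbors that are worst for the committee actually chosen.

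To state the result for later use, say that a mechanism is \emph{pointwise $(\eps,\delta)$-WPP} if
\begin{equation}\label{eq:pointwise}
P_{D^*}\big(p_{D_1}>e^\eps p_{D_2}\big)\le\delta\quad\text{for all datasets $D^*$ and all neighbors $D_1,D_2$.}
\end{equation}

\begin{theorem}\label{thm:lower}
Let $64/n\le\eps\le1$, $K\ge4$, and $\eps_0=(1-3/K)\eps$.
\begin{enumerate}
\item[(a)] An $\eps'$-DP mechanism that answers correctly with probability at least $1/4$ on every consistent dataset has $\eps'\ge\log(Q/4)/s$.
\item[(b)] There is a mechanism that answers correctly with probability at least $3/4$ on every consistent dataset and is $(\eps,\delta)$-WPP whenever
\[
\delta\ge\frac{(3Kn^2)^K\,Q}{\binom ns(e^{\eps_0}-1)^s}.
\]
\item[(c)] If $K=4$ and $Q\le e^{\eps n/16}$, the same mechanism is $(\eps,3n^2Q2^{-s})$-WPP and pointwise $(\eps,2^{1-s})$-WPP. If in addition $s=n$, it is $\eps$-DP.
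\end{enumerate}
\end{theorem}

The separation is therefore about solving a task, and not only about imitating an output distribution. It is compatible with Remark \ref{rem:packing} because each individual answer $(S,z)$ has very small probability.

\begin{remark}
The records have about $\binom ns\log_2Q$ bits, and the sharp bound uses $s=\lceil L\rceil$. Most of the gap already appears with records of polynomial length. For $\eps=1$, $\delta=n^{-2}$, $K=4$, and constant $s>10$, part (b) allows $Q=\Theta(n^{s-10})$. Part (a) then gives $\eps'\ge(1-10/s)\log n-O(1)$.
\end{remark}

\section{Weaker Guarantees}\label{sec:weak}

Condition \eqref{eq:pointwise} is what remains of Definition \ref{def:wpp} when there is no post-processing and the attacker hesitates only between two records for the target, as in Example \ref{ex:census}. Its distance to pure DP can also be determined, along with that of approximate DP at very small $\delta$.

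\begin{theorem}\label{thm:weak}
Let $64/n\le\eps\le1$, $\delta>0$, and $4\delta^{1/4}\le\beta\le1/2$. In the definition of $\eps^*$, replace WPP by either of the following:
\begin{enumerate}
\item[(i)] pointwise $(\eps,\delta)$-WPP, with $\delta\le n^{-2}$;
\item[(ii)] $(\eps,\delta)$-DP, with $\delta\le n^{-2}e^{-2\eps n}$.
\end{enumerate}
Then $cy\le\eps^*\le20y$ for a universal constant $c>0$.
\end{theorem}

For $\eps=1$ and $\delta=n^{-2}$, weakening WPP to its pointwise version thus raises $\eps^*$ from about $\log n$ to order $n/\log n$. In case (ii), $\delta$ is so small that group privacy is meaningful for the whole population. Even so, a conversion to $O(\eps)$-DP is possible in general only when $\delta=e^{-\Omega(n)}$.

\section{Related Work}\label{sec:related}

The closest definition is the \emph{reality-oblivious} semantic privacy of Kasiviswanathan and Smith \cite[Appendix B]{ks}, which also lets the true dataset differ from the attacker's beliefs. It compares posteriors in total variation and does not quantify over post-processing. They show that approximate DP does not imply it, and they attribute the failure to the beliefs rather than to the mechanism. The resampled counterfactual and the closure under post-processing are from Kifer et al.\ \cite{kifer}, and Theorem \ref{thm:equiv} follows the pattern of their reduction of pbdp to binary tests. Meiser \cite{meiser} showed why a closure is needed. Saeidian, Pinz\'on, and Palamidessi \cite{spp} study a similar closure for pointwise maximal leakage.

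Lin et al.\ \cite{lin} convert approximate to pure DP by randomized post-processing, with $\log(1/\delta)$ required to grow with the dimension or bit length of the output. Bun, Nelson, and Stemmer \cite{bns} give a general conversion in the non-interactive local model. De \cite{de} separates pure from approximate DP for $\delta=2^{-o(n)}$, and Steinke and Ullman \cite{su} interpolate between the two for marginal queries.

Several of our tools have earlier sources. Distance-discounted envelopes of output densities were used by Borgs et al.\ \cite{bcsz} to extend private mechanisms and by Fitzsimons \cite{fit} for pure query release. Comparing inputs through a few shared reference points is an idea from local Lipschitz filters \cite{jr}, and Steinke and Steinke \cite{ss} use covering designs to choose which records to remove. The committee mechanism draws on propose-test-release \cite{dl} and the inverse sensitivity mechanism \cite{ad}. Theorem \ref{thm:lower}(a) is a packing argument \cite{ht}.

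\section{Conclusions}\label{sec:conc}

We asked whether protection against wrong priors requires pure differential privacy. It does if the protection must compose with arbitrary pure releases. For a release considered as a whole it does not, and Theorem \ref{thm:main} measures the difference. The packing bounds of pure DP still apply, so the accuracy gains of Gaussian noise in high dimension are in general unavailable.

Some questions remain. Our conversion is an existence result and is not computationally efficient. We do not know the size of the gap for short records, such as single bits. Finally, consider Definition \ref{def:wpp} with all priors but no post-processing. It lies between WPP and pointwise WPP, so for $\delta\le n^{-2}$ its $\eps^*$ lies between $\log(1+cx)$ and $Cx$. This determines it up to a constant factor when $x=O(1)$, but not when $x$ is large.

\appendix

\section{Proofs from Section \ref{sec:wpp}}

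\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Assume Definition \ref{def:wpp}, and suppose $P_{D_1}(\phi)>e^\eps P_{D_2}(\phi)$ for a test $\phi$ and neighbors $D_1,D_2$. Let $A(\omega)$ be $1$ with probability $\phi(\omega)$ and $0$ otherwise. Take as target the person on whom the neighbors differ, and let $r$ be her record in $D_1$. Let the prior put mass $\theta$ on $D_1$ and $1-\theta$ on $D_2$. For $A\circ M$,
\[
N(1)=\theta P_{D_1}(\phi),\qquad N'(1)=\theta\big(\theta P_{D_1}(\phi)+(1-\theta)P_{D_2}(\phi)\big).
\]
For small $\theta>0$ the output $1$ is a perceived breach. Hence $P_{D^*}(\phi)\le\delta$ for every $D^*$, so $\phi$ is not plausible.

Conversely, assume Definition \ref{def:wpp2}. Fix $A$, a prior, a target, and $r$. Let $E$ be the set of perceived breaches for $A\circ M$, and let $\phi(\omega)$ be the probability that $A(\omega)\in E$. Suppose $\phi$ is plausible. Then $P_{(D^-,r)}(\phi)\le e^\eps P_{(D^-,r')}(\phi)$ for all $D^-$ and $r'$. Summing with weights $\pi(D^-,r)\pi(r'\mid D^-)$ gives $\int_EN\le e^\eps\int_EN'$. Since $N>e^\eps N'$ on $E$, the set $E$ is null, and so $\Pmax(\phi)=0$. This contradiction shows that $\Pmax(\phi)\le\delta$.
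\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
(a) Fix neighbors $D_1,D_2$, a test $\phi$ for $M$, and a dataset $D^*$ with $d(D^*,D_2)=n$. On input $D$, let $M'$ output $1$ with probability $\frac14e^{-\lambda d(D,D_1)}$, output $2$ with probability $\frac14e^{-\lambda d(D,D^*)}$, and output $0$ otherwise. Between neighbors, each of the first two probabilities changes by a factor of at most $e^\lambda$ and by an amount of at most $\lambda/4$. The third is at least $1/2$, so it changes by a factor of at most $1+\lambda$. Thus $M'$ is $\lambda$-DP.

For $\delta<\delta'\le1/4$, define a test for the joint release by $\Phi(\omega,1)=\phi(\omega)$, $\Phi(\omega,2)=4\delta'$, and $\Phi(\omega,0)=0$. Its expectation on $D^*$ is at least $\delta'$, so it is plausible. Therefore
\[
\tfrac14P_{D_1}(\phi)\le e^{\eps+\lambda}\big(\tfrac14e^{-\lambda}P_{D_2}(\phi)+\delta'e^{-\lambda n}\big).
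\]
Let $\delta'\downarrow\delta$ for the first claim, and then $\lambda\to\infty$ for the second.

(b) The joint release is $(\eps_1,\delta_1)$-DP with $\eps_1=\eps+\lambda$. If a test for it has $P_{D_1}(\phi)>e^{\eps_1+\kappa}P_{D_2}(\phi)$, then $\kappa P_{D_2}(\phi)\le\delta_1$. Chaining the DP inequality along at most $n$ steps gives
\[
\Pmax(\phi)\le e^{n\eps_1}(P_{D_2}(\phi)+n\delta_1)\le(n+1/\kappa)e^{n\eps_1}\delta_1.\qedhere
\]
\end{proof}

\section{Proofs from Section \ref{sec:dist}}

\subsection{The upper bound}

The first lemma is the trade-off described after Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:trade}
Let $M$ be $(\eps,\delta)$-WPP with $0<\delta<1$. Either $M$ is $\eps$-DP, or there are $H\ge1$ and a dataset $D_0$ such that, for all $D,D'$,
\begin{equation}\label{eq:trade}
\int(p_D-Hp_{D_0})_+\le\delta,\qquad
\int\big(p_D-e^{\eps d(D,D')}p_{D'}\big)_+\le e^{\eps d(D,D')}\,\frac\delta H.
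\end{equation}
\end{lemma}

\begin{proof}
Let $\eta(D)$ be the infimum of $P_D(\phi_0)$ over plausible tests $\phi_0$. Let $D_0$ maximize $\eta(D)$, and put $\eta=\eta(D_0)$. Constant tests show that $\eta\le\delta$.

If $\phi_0$ is plausible, then so is $\max\{\phi,\phi_0\}$ for any test $\phi$. Chaining Definition \ref{def:wpp2} for this maximum gives $P_D(\phi)\le e^{\eps d(D,D')}(P_{D'}(\phi)+P_{D'}(\phi_0))$. Taking the infimum over $\phi_0$,
\[
P_D(\phi)\le e^{\eps d(D,D')}\big(P_{D'}(\phi)+\eta\big).
\]
If $\eta=0$, then $M$ is $\eps$-DP. Otherwise this is the second inequality in \eqref{eq:trade}, with $H=\delta/\eta$.

For the first inequality, take any test $\phi$ and put $c=\eta/(P_{D_0}(\phi)+\eta)\le1$. Then $P_{D_0}(c\phi)<\eta$, so $c\phi$ is not plausible. Hence $P_D(\phi)\le\delta/c=HP_{D_0}(\phi)+\delta$.
\end{proof}

Fix a default record. For $T\subseteq[n]$, let $D^T$ be $D$ with the records of the people in $T$ replaced by the default.

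\begin{lemma}\label{lem:env}
Let $a>0$, let $(u_D)$ be nonnegative integrable functions on the output space, and let $\mathcal T$ be a family of subsets of $[n]$ containing $\emptyset$. Suppose that whenever $D$ and $D'$ differ exactly on the set $S$, at least one of the following holds:
\begin{enumerate}
\item[(1)] $u_{D'}\le e^{a|S|}u_D$ everywhere;
\item[(2)] $S\subseteq T$ for some $T\in\mathcal T$ with $2\eps|T|\le a|S|$.
\end{enumerate}
Suppose also that for some $\xi<1$ and every $D$,
\begin{equation}\label{eq:error}
\int|u_D-p_D|+\sum_{T\in\mathcal T}\int\Big[(u_D-e^{\eps|T|}u_{D^T})_++(u_{D^T}-e^{\eps|T|}u_D)_+\Big]\le\xi.
\end{equation}
Then $M$ is $\xi$-close to an $\eps'$-DP mechanism with $\eps'=a+\min\{a,\log\frac{1+\xi}{1-\xi}\}$.
\end{lemma}

\begin{proof}
Define, pointwise in the output,
\[
g_D=\min_{T\in\mathcal T}e^{\eps|T|}u_{D^T},\qquad v_D=\max_{D'}e^{-a\,d(D,D')}g_{D'}.
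\]
By the triangle inequality, $v_{D_1}\le e^av_{D_2}$ for neighbors. Also $g_D\le u_D$ and $g_D\le v_D$.

We claim that $v_D\le\max_{T\in\mathcal T}e^{-\eps|T|}u_{D^T}$. Let $D'$ differ from $D$ exactly on $S$. In case (1), $e^{-a|S|}g_{D'}\le e^{-a|S|}u_{D'}\le u_D$, which is the term with $T=\emptyset$. In case (2) we have $(D')^T=D^T$, so
\[
e^{-a|S|}g_{D'}\le e^{-2\eps|T|}e^{\eps|T|}u_{D^T}=e^{-\eps|T|}u_{D^T}.
\]
This proves the claim.

The two bounds on $v_D$ give
\[
|v_D-u_D|\le\sum_{T\in\mathcal T}\Big[(u_D-e^{\eps|T|}u_{D^T})_++(e^{-\eps|T|}u_{D^T}-u_D)_+\Big],
\]
so $\int|v_D-p_D|\le\xi$ by \eqref{eq:error}. Thus $Z_D=\int v_D$ lies in $[1-\xi,1+\xi]$, and $Z_{D_2}\le e^aZ_{D_1}$ for neighbors. The densities $v_D/Z_D$ therefore define an $\eps'$-DP mechanism. Its total variation distance from $P_D$ is at most $\frac12(|1-Z_D|+\xi)\le\xi$.
\end{proof}

An \emph{$a$-cover} is a list of pairs $(T,k)$, including $(\emptyset,0)$, with two properties. Every pair satisfies $2\eps|T|\le ak$, and every $S\subseteq[n]$ is contained in some $T$ whose $k$ is at most $|S|$. Its \emph{weight} is $\Lambda=\sum_{(T,k)}e^{\eps|T|-ak}\ge1$.

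\begin{lemma}\label{lem:cover}
Let $M$ be $(\eps,\delta)$-WPP with $\delta>0$, and suppose there is an $a$-cover of weight $\Lambda$. If $4\sqrt{\delta\Lambda}\le\xi\le1/2$, then the conclusion of Lemma \ref{lem:env} holds.
\end{lemma}

\begin{proof}
Singletons are covered, so $a\ge2\eps$ and there is nothing to prove if $M$ is $\eps$-DP. Otherwise take $H$ and $D_0$ from Lemma \ref{lem:trade}. Put $\tau=\sqrt{\delta\Lambda}<1$ and
\[
u_D=\max\{\tau p_{D_0},\ \min\{p_D,Hp_{D_0}\}\}.
\]
By \eqref{eq:trade}, $\int|u_D-p_D|\le\tau+\delta$.

Let $\mathcal T$ consist of the sets $T$ from pairs with $e^{ak}<H/\tau$. If $e^{a|S|}\ge H/\tau$, condition (1) of Lemma \ref{lem:env} holds. If not, the pair that covers $S$ contributes its set to $\mathcal T$, and condition (2) holds.

For $c\ge1$ we have $(u_D-cu_{D'})_+\le(p_D-cp_{D'})_+$. Indeed, at a point where $u_D>u_{D'}$, the value $u_D$ is above the lower truncation level and $u_{D'}$ is below the upper one, so $u_D\le p_D$ and $u_{D'}\ge p_{D'}$. Since $d(D,D^T)\le|T|$, it follows from \eqref{eq:trade} that each of the two terms for $T\in\mathcal T$ in \eqref{eq:error} has integral at most
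\[
e^{\eps|T|}\frac\delta H\le\frac\delta\tau\,e^{\eps|T|-ak}.
\]
The left side of \eqref{eq:error} is thus at most $\tau+\delta+2\delta\Lambda/\tau\le4\tau\le\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Partition $[n]$ into $m=\lceil n/b\rceil$ blocks of size at most $b$. List each union $T$ of $k$ blocks as the pair $(T,k)$. This is an $a$-cover whenever $a\ge2\eps b$, and $\Lambda\le(1+e^{\eps b-a})^m$. If $\Lambda\le e^{L/2}$, Lemma \ref{lem:cover} applies with $\xi=4\delta^{1/4}\le1/2$.

First take $b=\lceil2n/L\rceil$ and $a=2\eps b\le6y$. Since $L\ge8$, we have $\Lambda\le2^{L/2+1}\le e^{L/2}$, and $\eps'\le2a\le12y$.

If $y>1$, then $\eps n=yL>1$. Take $b=\lfloor1/\eps\rfloor$ and $a=1+\log(6y)\ge2\ge2\eps b$. Then $m\le2\eps n+1\le3yL$ and $e^{\eps b-a}\le1/(6y)$, so again $\Lambda\le e^{L/2}$. Now $\eps'\le a+\log3\le\log(49y)$.

(b) Since $x\ge e^4$, we have $x=(e^\eps-1)n/L$. Put $a=\log\frac{x}{1-\gamma}\ge4$ and $\theta=1-e^{-\eps}\ge\eps/2$. For each $1\le k\le n$, let $t=\lfloor k/\theta\rfloor\ge k$, and note that $2\eps t\le ak$. If $t\ge n$, list the single pair $([n],k)$, which has weight at most $1$.

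If $t<n$, draw $\lceil n\binom nk/\binom tk\rceil$ independent uniformly random $t$-subsets of $[n]$. A fixed $k$-set lies in none of them with probability at most $e^{-n}$. So some choice covers all of the at most $2^n$ $k$-sets, and we list its members $T$ as pairs $(T,k)$. Because $\lfloor(t+1)\theta\rfloor=k$, the value $k$ is a mode of the binomial distribution with parameters $t$ and $\theta$. Hence
\[
\binom tk(e^\eps-1)^ke^{-\eps t}=\binom tk\theta^k(1-\theta)^{t-k}\ge\frac1{t+1}\ge\frac1n.
\]
These pairs therefore have total weight at most $n(n+1)\binom nk\big((e^\eps-1)e^{-a}\big)^k$.

Adding $(\emptyset,0)$ and summing over $k$, we obtain an $a$-cover with
\[
\Lambda\le n+n(n+1)\big(1+(e^\eps-1)e^{-a}\big)^n\le3n^2e^{(1-\gamma)L}.
\]
Thus $4\sqrt{\delta\Lambda}\le7n\delta^{\gamma/2}=\xi$. Apply Lemma \ref{lem:cover}, and use $\log\frac{1+\xi}{1-\xi}\le3\xi$ for $\xi\le1/2$.
\end{proof}

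\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) For a table $z=(z_S)_S$, let $V_z$ be the consistent dataset with $V_z[i,S]=z_S$ if $i\in S$ and $V_z[i,S]=1$ otherwise. Draw $z$ uniformly, and let $z^S$ be $z$ with the entry $z_S$ redrawn independently. Then $d(V_z,V_{z^S})\le s$, the table $z^S$ is uniform, and $z_S$ is uniform and independent of $z^S$. For an $\eps'$-DP mechanism,
\[
\mathbb E\,P_{V_z}\{(S,z_S)\}\le e^{s\eps'}\,\mathbb E\,P_{V_{z^S}}\{(S,z_S)\}=\frac{e^{s\eps'}}Q\,\mathbb E\,P_{V_z}(\{S\}\times[Q]).
\]
Summing over $S$ gives $1/4\le e^{s\eps'}/Q$.

\medskip
(b) \emph{The mechanism.} Put $\kappa=\eps/K$, so that $\kappa\le\eps_0=\eps-3\kappa$. Let $t_0=\lceil\kappa^{-1}\log(3n/\kappa)\rceil$ and
\[
\psi(t)=3\exp\big(-\kappa\min\{t,t_0\}-\eps_0(t-t_0)_+\big).
\]
This function is decreasing and $\psi(t_0)\le\kappa/n$. So for all integers $t\ge0$,
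\begin{equation}\label{eq:psi}
\psi(t)\le e^{\eps_0}\psi(t+1),\qquad\psi(t)\le e^\kappa\psi(t+1)+\kappa/n.
\end{equation}
The slower initial decay keeps the cost of normalization small.

Let $h_j(D)$ be the least distance from $D$ to a consistent dataset $V$ with $V[j]=D[j]$. Giving everyone the record $D[j]$ shows that $h_j(D)\le n-1$. Define
\[
w_D(S,z)=\max\Big(\{1/Q\}\cup\{\psi(h_j(D)):j\in S,\ D[j,S]=z\}\Big),\qquad Z_D(S)=\sum_{z\in[Q]}w_D(S,z).
\]
Then $1\le Z_D(S)\le1+3s\le4n$. The mechanism draws $S$ uniformly, draws $z$ with probability $w_D(S,z)/Z_D(S)$, and outputs $(S,z)$.

On a consistent dataset the secret has weight $3$ and the other symbols have total weight below $1$. So the answer is correct with probability at least $3/4$. On any dataset, every output has probability between $(4nQ)^{-1}\binom ns^{-1}$ and $\binom ns^{-1}$. Hence
\begin{equation}\label{eq:floor}
\Pmax(\phi)\le4nQ\,P_D(\phi)\quad\text{for all $D$ and $\phi$.}
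\end{equation}

\emph{Comparing neighbors.} Let $D$ and $D'$ differ in person $i$. Fix a consistent $V$ that attains $h_i(D)$, and let $T$ be the set on which $V$ and $D$ differ. Then $i\notin T$, $|T|=h_i(D)$, and $T$ does not depend on the committee. Put
\[
b(S)=\begin{cases}\psi(|T|)&\text{if $i\in S\subseteq T\cup\{i\}$ and $\psi(|T|)>1/Q$,}\\0&\text{otherwise.}\end{cases}
\]
Define $b'(S)$ in the same way from $D'$. For uniform $S$, both $\mathbb E\,b(S)$ and $\mathbb E\,b'(S)$ are at most
\[
B=\max\Big\{\psi(t)\tbinom t{s-1}\big/\tbinom ns:\ 0\le t\le n-1,\ \psi(t)>1/Q\Big\}.
\]

We claim that each pair $(S,z)$ satisfies at least one of the following:
\begin{enumerate}
\item[(A)] $w_D(S,z)=1/Q\le w_{D'}(S,z)$;
\item[(B)] $z=D[i,S]$ and $w_D(S,z)=b(S)$;
\item[(C)] $z=D[j,S]$ for some $j\in S$, and for some $t$ we have $w_D(S,z)=\psi(t)$ and $w_{D'}(S,z)\ge\psi(t+1)$.
\end{enumerate}
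If (A) fails, then $w_D(S,z)=\psi(h_j(D))>1/Q$ for some $j\in S$ with $D[j,S]=z$. There are three cases.
\begin{itemize}
\item If $j\ne i$, then $D'[j]=D[j]$ and $h_j(D')\le h_j(D)+1$, so (C) holds.
\item If $j=i$ and $S\subseteq T\cup\{i\}$, then (B) holds.
\item Otherwise $j=i$ and there is $j'\in S\setminus(T\cup\{i\})$. Since $V[j']=D[j']$, we have $h_{j'}(D)\le h_i(D)$. Since $V$ is consistent, $D[j',S]=V[j',S]=V[i,S]=z$. So $j'$ also attains the maximum that defines $w_D(S,z)$, and the first case applies.
\end{itemize}

Fix a test $\phi$ and a committee $S$. Put $W_D=\sum_z\phi(S,z)w_D(S,z)$, and omit the argument $S$. At most one symbol satisfies (B) and at most $n$ satisfy (C). Applying the claim and \eqref{eq:psi}, first as stated and then with $D$ and $D'$ exchanged,
\[
W_D\le e^{\eps_0}W_{D'}+b,\qquad Z_{D'}\le e^\kappa Z_D+\kappa+b'\le e^{2\kappa}Z_D+b'.
\]
Using $Z_D\ge1$, $W_{D'}\le Z_{D'}$, and $e^{\eps_0}\le3$, we obtain
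\begin{equation}\label{eq:cond}
\frac{W_D}{Z_D}\le e^{\eps_0}\,\frac{W_{D'}}{Z_{D'}}\,\frac{Z_{D'}}{Z_D}+b\le e^{\eps-\kappa}\,\frac{W_{D'}}{Z_{D'}}+b+3b'.
\end{equation}
Averaging over $S$ gives $P_D(\phi)\le e^{\eps-\kappa}P_{D'}(\phi)+4B$.

If $P_D(\phi)>e^\eps P_{D'}(\phi)$, it follows that $\kappa P_{D'}(\phi)\le4B$. By \eqref{eq:floor} and Definition \ref{def:wpp2},
\begin{equation}\label{eq:level}
\text{the mechanism is }(\eps,\,16nQB/\kappa)\text{-WPP.}
\end{equation}

\emph{Bounding $B$.} Since $\eps_0/\kappa=K-3$,
\[
\psi(t)\le3e^{\eps_0t_0}e^{-\eps_0t}\le3e\,(3n/\kappa)^{K-3}e^{-\eps_0t}.
\]
Also $\binom t{s-1}\le\binom{t+1}s$. The quantity $\binom{t+1}s(e^{\eps_0}-1)^se^{-\eps_0(t+1)}$ is a binomial probability, so it is at most $1$. Therefore
\[
\frac{16nQB}\kappa\le\frac{16e^2(3n/\kappa)^{K-2}\,Q}{\binom ns(e^{\eps_0}-1)^s}.
\]
Part (b) follows because $16e^2\le12^2$ and $12\le3n/\kappa\le3Kn^2$.

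\medskip
(c) For $K=4$ we have $\psi(t)=3e^{-\eps t/4}$. If $\psi(t)>1/Q$, then $t<n/4+(4\log3)/\eps$, and so $t+1\le n/2$ because $n\ge\eps n\ge64$. Thus each of the events $b(S)>0$ and $b'(S)>0$ has probability at most $\binom{\lfloor n/2\rfloor}s/\binom ns\le2^{-s}$, and has probability $0$ if $s=n$. Likewise $B\le3\cdot2^{-s}$, so the failure probability in \eqref{eq:level} is at most $192nQ2^{-s}/\eps\le3n^2Q2^{-s}$.

When $b(S)=b'(S)=0$, inequality \eqref{eq:cond} gives $p_D(S,z)\le e^\eps p_{D'}(S,z)$ for every $z$. The committee is uniform on every true dataset, so the last two claims follow.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bounds.} Theorem \ref{thm:upper}(a) gives $e^{\eps^*}-1\le e^{12}y$ if $y\le1$, and $e^{\eps^*}\le49y$ if $y>1$. This is the upper bound in (a).

Under the hypotheses of (b), fix $\gamma\in(0,1)$. Then $7n\delta^{\gamma/2}$ tends to $0$ and is eventually below $\beta$. Theorem \ref{thm:upper}(b) gives $\limsup e^{\eps^*}/x\le1/(1-\gamma)$. Now let $\gamma\downarrow0$.

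\emph{Lower bounds.} A mechanism that is $\beta$-close to the one in Theorem \ref{thm:lower}(b) answers correctly with probability at least $1/4$. So $\eps^*\ge\log(Q/4)/s$ whenever that mechanism is $(\eps,\delta)$-WPP.

Suppose $s=\lceil L\rceil<n$, and put $G=(3Kn^2)^K$ and $R=(e^{\eps_0}-1)(n-s)/s$. From $\binom ns\ge(n-s)^s/s!$, $s!\le3n(s/e)^s$, and $e^s\ge1/\delta$, we get
\[
\binom ns(e^{\eps_0}-1)^s\ge\frac{R^s}{3n\delta}.
\]
Theorem \ref{thm:lower}(b) therefore applies with $Q=\lfloor R^s/(3nG)\rfloor$, provided $Q\ge2$, and yields
\begin{equation}\label{eq:explicit}
\eps^*\ge\log R-\frac{\log(24nG)}s.
\end{equation}
If $Q<2$, the right side is negative and \eqref{eq:explicit} holds trivially.

Under the hypotheses of (b), $n/L\to\infty$ and $L\to\infty$. For fixed $K$, the last term of \eqref{eq:explicit} tends to $0$. Also $e^{\eps_0}-1\ge(1-9/K)(e^\eps-1)$. Hence $\liminf e^{\eps^*}/x\ge1-9/K$, and letting $K\to\infty$ completes (b).

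For (a), take $K=4$. If $x\ge8$, then $s\le2L\le n/2$ and $R\ge y/16\ge x/32$. The last term of \eqref{eq:explicit} is bounded by a universal constant because $s\ge\log n$. So $e^{\eps^*}\ge c_1x$ for a universal $c_1>0$, and $e^{\eps^*}-1\ge c_1x/2$ whenever $x\ge x_0=\max\{8,2/c_1\}$.

If $x<x_0$, use instead
\[
Q=\lfloor e^{\eps n/16}\rfloor,\qquad s=\min\{n,\lceil\log_2(3n^2Q/\delta)\rceil\}.
\]
By Theorem \ref{thm:lower}(c), the mechanism is $(\eps,\delta)$-WPP. Since $\log n\le L$ and $\eps n\le x_0L$, we have $s=O(\min\{n,L\})$. Since $\eps n\ge64$,
\begin{equation}\label{eq:small}
\eps^*\ge\frac{\log(Q/4)}s\ge\frac{\eps n/16-\log8}s\ge\frac{\eps n}{40s}.
\end{equation}
The right side is $\Omega(y)=\Omega(x)$, which completes (a).
\end{proof}

\section{Proofs from Section \ref{sec:weak}}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
In both cases, for all $D$ and $D'$,
\[
\int\big(p_D-e^{\eps d(D,D')}p_{D'}\big)_+\le\sqrt\delta.
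\]
In case (i), apply \eqref{eq:pointwise} with $D^*=D$ to each step of a shortest path from $D$ to $D'$. The integrand is at most $p_D$ and vanishes outside a set of $P_D$-probability at most $n\delta\le\sqrt\delta$. In case (ii), chaining the DP inequality bounds the integral by $ne^{\eps n}\delta\le\sqrt\delta$.

Partition $[n]$ into $m\le L/4+1$ blocks of size at most $b=\lceil4n/L\rceil$. Apply Lemma \ref{lem:env} with $u_D=p_D$, with $\mathcal T$ the family of all unions of blocks, and with $a=2\eps b\le10y$. Condition (2) always holds. The left side of \eqref{eq:error} is at most $2\cdot2^m\sqrt\delta\le4\delta^{1/4}\le\beta$. Hence $\eps^*\le2a\le20y$.

For the lower bound, apply Theorem \ref{thm:lower}(c) with $Q=\lfloor e^{\eps n/16}\rfloor$ and $s=\min\{n,\lceil\log_2(2/\delta)\rceil\}$. The mechanism is pointwise $(\eps,\delta)$-WPP. Taking $D^*=D_1$ in \eqref{eq:pointwise} shows that it is also $(\eps,\delta)$-DP. As in \eqref{eq:small}, $\eps^*\ge\eps n/(40s)=\Omega(y)$.
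\end{proof}

\end{document}
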